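# OPTIMAL LENGTH BIASED DENSITY ESTIMATION AMONG ALL ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Richardson, Kazempour, and Bhattacharyya (1991) minimized the asymptotic mean square error of a length biased kernel estimator of a density $f$ at a point $x>0$, and compared the minimum with its unweighted counterpart. Here the minimum is taken over all estimators. The densities considered obey a second order Taylor bound at $x$, bounds on $f(x)$ and on the mean $\mu$, and the condition $F(t)\le Mt^a$, $a>2/3$, on the distribution function. The constants in these bounds are known.

The asymptotic minimax mean square error is shown to be $\kappa$ times the optimal value for the Epanechnikov kernel, with the same universal constant $\kappa$ for both kinds of sampling. No closed form for $\kappa$ is obtained, but the classical bounds $0.8\le\kappa\le1$ are improved to $0.90<\kappa<0.97$. The factor $0.97$ is achieved by an explicit combination of two kernel estimates. Over a common class, the local minimax risks for length biased and unweighted samples have limiting ratio $(\mu/x)^{4/5}$. Finally, when $\int t^{-1}f(t)\,dt<\infty$, the critical ratio of sample sizes is found at which a length biased sample can, locally in $f$, reproduce the unweighted observations in an interval bounded away from zero.

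KEYWORDS: Length biased sample, minimax mean square error, nonlinear estimator, Epanechnikov kernel, comparison of experiments.

## 1. INTRODUCTION

Let fibre length have density $f$ on $(0,\infty)$, distribution function $F$ and finite mean $\mu$. An *unweighted* sample is drawn from $f$, and a *length biased* sample is drawn from $g(t)=tf(t)/\mu$ (Cox 1969). The quantity to be estimated is $f(x)$, where $x>0$ is fixed.

Richardson, Kazempour, and Bhattacharyya (1991), abbreviated RKB, multiply a kernel estimate of $g(x)/x$ by an estimate of $\mu$. Their Theorem 3.3 states that, for an even density $K$, the best window gives the asymptotic mean square error

$$\frac54\Big[\mu^6f(x)^4g''(x)^2\Big(\int K^2\Big)^4\Big(\int y^2K\Big)^2\Big/n^4x^6\Big]^{1/5}.\tag{1.1}$$

This is smaller than the corresponding unweighted value precisely when

$$(\mu/x)^3\,|g''(x)/f''(x)|<1.\tag{1.2}$$

They verify their hypotheses for the harmonic mean when $E_gX^{-2}$ and $E_gX^4$ are finite.

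Jones (1991) introduced a second kernel estimator, whose error and bandwidth were studied further by Borrajo, González-Manteiga, and Martínez-Miranda (2017). Wu and Mao (1996) found minimax kernels for biased data. These results concern kernel estimators only. Efromovich (2004) obtained sharp constants for biased data among all estimators, but for integrated error.

At a point, the best constant is unknown even for unweighted samples. Sacks and Ylvisaker (1981) showed that the Epanechnikov kernel is the minimax kernel under a second order Taylor bound. Sacks and Strawderman (1982) showed that minimax linear estimators can be improved by nonlinear ones. By the method of hardest one-dimensional subfamilies, Donoho and Liu (1991) proved that the minimax risk is at least $4/5$ of the linear one; Fan (1993) gives the corresponding figure $0.896^2$ in regression. The author knows of no substantially sharper numerical bound for this class on either side.

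Sections 2 and 3 identify the minimax constant for both sampling schemes and confine it to between $0.90$ and $0.97$ times the kernel constant. The lower bound uses a two-dimensional subfamily, and the upper bound uses a sine correction. The gain holds uniformly over a class of densities. This distinguishes it from gains at each fixed density, which can result from superefficiency (Brown, Low, and Zhao 1997). Neither moment condition of RKB is needed for these results. Section 4 compares the two schemes without reference to smoothness or to a particular loss.

## 2. MEAN SQUARE ERROR

Both schemes are treated together by reduction to one Gaussian problem. Reductions of this kind are due to Donoho and Liu (1991) and Low (1992).

NOTATION

Put $w(t)=t$ for length biased sampling and $w(t)=1$ for unweighted sampling. The observations $X_1,\dots,X_n$ are independent with density $wf/\nu$, where $\nu=\int wf$. Let $\sigma^2=\sigma^2(f)=\nu f(x)/w(x)$.

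Fix $j\in\{0,1\}$ and put $p(t)=(t/x)^jf(t)$, so that $p(x)=f(x)$. Smoothness is imposed on $p$. Thus $j=0$ restricts $f$, whereas $j=1$ restricts $p=\mu g/x$, as in RKB.

The constants $L>0$, $M>1/x$ and $a\in(2/3,1)$ below are fixed.

*Assumptions*

A: For some real $\ell$, $\;|p(t)-p(x)-\ell(t-x)|\le L(t-x)^2/2$ whenever $|t-x|\le1/M$.

B: $1/M\le f(x)\le M$ and $\mu\le M$.

C: $F(t)\le Mt^a$ for all $t>0$.

Let $\mathcal F=\mathcal F(L,M)$ be the class of densities satisfying A–C. Call $f_0$ *interior* if $f_0\in\mathcal F(L',M')$ for some $L'<L$ and $1/x<M'<M$. Let $N_\eta$ be the set of densities with $|f-f_0|\le\eta f_0$ everywhere. Condition C bounds $\mu$ away from zero, so $\sigma^2$ stays in a compact interval $\Sigma\subset(0,\infty)$ on $\mathcal F$.

Errors are measured against

$$\mathcal E_n(f)=\tfrac34\big(L^2\sigma^8/15n^4\big)^{1/5}.\tag{2.1}$$

For $w(t)=t$, $j=1$ and $L=\mu|g''(x)|/x$, this is (1.1) for the kernel of Epanechnikov (1969), which is the smallest value of (1.1).

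For unweighted samples put $\hat\nu=1$. For length biased samples use the truncated harmonic mean

$$\hat\nu=1\Big/\max\Big\{M^{-1},\ n^{-1}\sum_1^n\min(X_i^{-1},n^{3/5})\Big\}.\tag{2.2}$$

REMARK 2.1. The Appendix proves that $\sup_{\mathcal F}E(\hat\nu-\nu)^2=o(n^{-4/5})$. It also shows that $f$ is interior for all large $M$ if $f(x)>0$, $p''(x)$ exists, $|p''(x)|<L$, and $F(t)=O(t^a)$ as $t\to0$. The last condition holds if $E_gX^{-2}<\infty$, or if $f$ is bounded near zero.

The Gaussian problem is as follows. Inner products and norms are those of $L^2(0,\infty)$. Let $\mathcal U$ be the set of Borel functions on $[0,\infty)$ satisfying

$$|u(s)-u(0)|\le s^2 .$$

For each bounded, compactly supported $k$ one observes $Y(k)=\langle k,u\rangle+W(k)$, where $W$ is a centered Gaussian process with covariance $\langle k,k'\rangle$. The target is $u(0)$. A *rule* is an estimator

$$\delta=Y(k_0)+\psi\big(Y(k_1),\dots,Y(k_N)\big),$$

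where $\int k_0=1$, $\int k_i=0$ for $i\ge1$, and $\psi$ is bounded and continuous. Define

$$R(\delta)=\sup_{u\in\mathcal U}E_u(\delta-u(0))^2,\qquad R_*=\inf_\delta R(\delta).$$

For $K_h(s)=(3/2h)(1-s^2/h^2)_+$ and $h\le H$, integration gives

$$\int K_h=1,\qquad\int s^2K_h=\frac{h^2}5,\qquad\langle K_h,K_H\rangle=\frac3{2H}\Big(1-\frac{h^2}{5H^2}\Big).\tag{2.3}$$

Hence $R(Y(K_h))=6/(5h)+h^4/25$. Its minimum over $h$ is $R_0=\frac32(2/15)^{1/5}$, which lies between $1.0024$ and $1.0025$. The constant of this paper is

$$\kappa=R_*/R_0 .$$

A rule is turned into a density estimator through the statistics

$$V(k)=\frac1{2nb}\sum_1^nk\Big(\frac{|X_i-x|}b\Big)\frac{(X_i/x)^j}{w(X_i)}.\tag{2.4}$$

The appropriate units of length and height are

$$b=(2\sigma^2/nL^2)^{1/5},\qquad\varepsilon=Lb^2/2.\tag{2.5}$$

They satisfy $\varepsilon^2=\sigma^2/(2nb)$ and $\mathcal E_n=R_0\varepsilon^2$.

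Reserve $n_0=\lceil\sqrt n\,\rceil$ observations to estimate $\sigma^2$. From these compute $\hat\nu^2V(1_{[0,1]})/w(x)$ with window $n_0^{-1/2}$, and let $\hat\sigma^2$ be the nearest point of $\Sigma$. This $V$ has mean $f(x)/\nu+o(1)$ and variance $O(n_0^{-1/2})$. By Remark 2.1, $\hat\sigma/\sigma\to1$ in probability uniformly on $\mathcal F$.

Now use $\hat\sigma$ in (2.5), compute (2.2) and (2.4) from the other $n-n_0$ observations, and set

$$f_n^\delta(x)=\hat\nu V(k_0)+\varepsilon\,\psi\big(\hat\nu V(k_1)/\varepsilon,\dots,\hat\nu V(k_N)/\varepsilon\big).\tag{2.6}$$

THEOREM 2.1. For every rule $\delta$ and either sampling scheme,

$$\limsup_n\ \sup_{f\in\mathcal F}\ \operatorname{MSE}f_n^\delta(x)/\mathcal E_n(f)\le R(\delta)/R_0 .$$

*Proof.* Allow $f\in\mathcal F$ to vary with $n$. Condition on the reserved observations, so that $\hat\sigma^2\in\Sigma$, $b$ and $\varepsilon$ are nonrandom. Let $[0,T]$ contain the supports of the $k_i$. Put

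$$u_n(s)=\varepsilon^{-1}\big[\tfrac12p(x+bs)+\tfrac12p(x-bs)-f(x)\big]\quad(s\le T),$$

and $u_n(s)=0$ for $s>T$. Then $u_n(0)=0$, and A gives $u_n\in\mathcal U$ for large $n$.

Let $Z_i=\varepsilon^{-1}[\nu V(k_i)-f(x)\int k_i]$. A change of variables yields

$$EZ_i=\langle k_i,u_n\rangle,\qquad\operatorname{cov}(Z_i,Z_l)=(\sigma^2/\hat\sigma^2)\langle k_i,k_l\rangle+o(1).$$

Here the products of means contribute only $O(1/n\varepsilon^2)=O(n^{-1/5})$ to the covariance. Each $Z_i-EZ_i$ is a sum of independent terms bounded by $O(n^{-2/5})$. The fourth moments of the $Z_i$ are therefore bounded.

With $\zeta=\hat\nu/\nu$,

$$\varepsilon^{-1}\big(f_n^\delta(x)-f(x)\big)=\zeta Z_0+\psi(\zeta Z_1,\dots,\zeta Z_N)+f(x)(\zeta-1)/\varepsilon.\tag{2.7}$$

The variable $\zeta$ is bounded, and the last term tends to zero in mean square by Remark 2.1. Thus the conditional second moment of (2.7) is bounded uniformly over $\mathcal F\times\Sigma$.

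Suppose in addition that $\hat\sigma/\sigma\to1$, and consider any subsequence along which the bounded means $\langle k_i,u_n\rangle$ converge. By Lindeberg's theorem and uniform integrability, the second moment of (2.7) differs by $o(1)$ from $E_{u_n}\delta^2$, which is at most $R(\delta)$. Also $R_0\varepsilon^2/\mathcal E_n(f)\to1$.

Since $\hat\sigma/\sigma\to1$ in probability uniformly, and the normalized conditional risk is bounded, the conditioning can be removed. □

For the converse, call a prior $\Pi$ *simple* if it is carried by finitely many compactly supported members of $\mathcal U$. Let $\rho(\Pi)$ be its Bayes risk in the Gaussian problem. Lemma A of the Appendix states that $\sup\rho(\Pi)=R_*$ over simple priors.

THEOREM 2.2. Let $f_0$ be interior and $\eta>0$. For either scheme and any estimators $T_n$,

$$\liminf_n\ \sup_{f\in\mathcal F\cap N_\eta}E_f(T_n-f(x))^2/\mathcal E_n(f)\ge\kappa .$$

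*Proof.* Let $p_0$ correspond to $f_0$. On $|t-x|\le d$ replace $p_0$ by its linear part from A, and renormalize the resulting function $(x/t)^jp(t)$ to a density $f_1$. The relative change is $O(d^2)$. For small $d$, therefore, $f_1\in N_{\eta/2}\cap\mathcal F(L_1,M_1)$ with $L_1<L$ and $M_1<M$. The corresponding $p_1$ is linear and positive on $|t-x|\le d$.

Take $L_2\in(L_1,L)$, and define $b,\varepsilon$ by (2.5) with $L_2$ and $\sigma(f_1)$. For $u$ in the support of a simple prior $\Pi$, let

$$q_u(t)=\varepsilon u(|t-x|/b)/p_1(t),\qquad f_u=f_1(1+q_u)\Big/\int f_1(1+q_u),$$

where $q_u=0$ wherever its numerator vanishes. For large $n$, $q_u$ is supported in $|t-x|\le d$.

Before normalization, the remainder in A is $\varepsilon|u(|t-x|/b)-u(0)|\le L_2(t-x)^2/2$ for $|t-x|\le d$. For $d<|t-x|\le1/M$ it is at most $L_1(t-x)^2/2+\varepsilon|u(0)|$. The normalizing constant is $1+O(\varepsilon b)$. Hence $f_u\in\mathcal F\cap N_\eta$ for large $n$, and

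$$\theta_{n,u}:=\frac{f_u(x)-f_1(x)}\varepsilon\to u(0),\qquad\frac{\mathcal E_n(f_u)}{\varepsilon^2}\to R_0(L/L_2)^{2/5}.$$

Take expectations under the sampling law of $f_1$. One observation has likelihood ratio $(1+q_u)/(1+Eq_u)$, and

$$\sup|q_u|\to0,\qquad n(Eq_u)^2\to0,\qquad nE(q_uq_{u'})\to\langle u,u'\rangle .$$

Expand the logarithm and apply Lindeberg's theorem. The sample likelihood ratios $Q_{n,u}$ then converge jointly in law to $\exp(W(u)-\|u\|^2/2)$, which are the likelihood ratios of the Gaussian problem.

The Bayes risk for estimating $f_u(x)$, divided by $\varepsilon^2$, equals

$$E\min_y\sum_u\Pi(u)\,Q_{n,u}\,(y-\theta_{n,u})^2 .$$

The minimum is a nonnegative continuous function of the $Q_{n,u}$ and $\theta_{n,u}$. The lower limit of its expectation is thus at least $\rho(\Pi)$. Let $L_2\uparrow L$ and apply Lemma A. □

## 3. THE OPTIMAL CONSTANT

It remains to locate $R_*$. For the upper bound, take $h=1.35$, $H=2.25$ and

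$$\delta_1=Y(K_H)-0.58\,e^{0.208}\sin\big(\tfrac32Y(K_H-K_h)\big).$$

The corresponding estimator (2.6) is

$$f_n^{\delta_1}(x)=\hat f_{2.25b}-0.58\,e^{0.208}\,\varepsilon\,\sin\Big(\frac{3(\hat f_{2.25b}-\hat f_{1.35b})}{2\varepsilon}\Big).\tag{3.1}$$

Here $\hat f_{hb}=\hat\nu V(K_h)$ is the Epanechnikov estimate with half-width $hb$. For length biased data it has the form used by RKB when $j=1$, and that of Jones (1991) when $j=0$.

THEOREM 3.1. $R(\delta_1)\le0.9706$.

*Proof.* Let $\beta_h$ and $\beta_H$ be the biases of $Y(K_h)$ and $Y(K_H)$. By (2.3), $|\beta_h|\le0.3645$ and $|\beta_H|\le1.0125$.

The variable $D=\frac32Y(K_H-K_h)$ is normal with mean $z=\frac32(\beta_H-\beta_h)$. Again by (2.3),

$$\operatorname{var}D=q:=0.416,\qquad\operatorname{var}Y(K_H)=8/15,\qquad\operatorname{cov}(Y(K_H),D)=-0.128 .$$

Replacing $u$ by $-u$ if necessary, assume $0\le z\le2.0655$. The normal characteristic function and Gaussian integration by parts give

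$$E\sin D=e^{-q/2}\sin z,\qquad\operatorname{var}\sin D=e^{-q}\big[\sinh q-(1-e^{-q})\sin^2z\big],$$

$$\operatorname{cov}(Y(K_H),\sin D)=-0.128\,e^{-q/2}\cos z .$$

Consequently $\delta_1$ has bias $\beta_H-0.58\sin z$ and variance

$$\tfrac8{15}+0.14848\cos z+0.3364\big[\sinh q-(1-e^{-q})\sin^2z\big].\tag{3.2}$$

Since $\beta_H=\beta_h+2z/3$ and $2z/3\ge0.58\sin z$, the bias lies between $-0.3645$ and

$$\min(0.3645+2z/3,\ 1.0125)-0.58\sin z.\tag{3.3}$$

The two entries of the minimum agree at $z_0=0.972$. If $z_0\le z\le2.0655$, then $z<\pi-z_0$, so $\sin z\ge\sin z_0$ and $\cos z\le\cos z_0$. On that range neither (3.2) nor (3.3) exceeds its value at $z_0$. On $[0,z_0]$, expression (3.3) is at least $0.3645$. Evaluating the constants in (3.2) now shows that $R(\delta_1)\le\max_{[0,z_0]}G$, where

$$G(z)=(0.3645+2z/3-0.58\sin z)^2+0.6774+0.1485\cos z-0.1144\sin^2z .$$

The first term is the square of a positive convex function, so $G''\ge-0.1485-0.2288>-0.38$. On an interval of length at most $1/4$, $G$ therefore exceeds its larger endpoint value by at most $0.38/128<0.003$. The following values, rounded upward, complete the proof.

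| $z$ | 0 | 0.25 | 0.5 | 0.75 | 0.972 |
|---|---|---|---|---|---|
| $G(z)$ | 0.9588 | 0.9646 | 0.9577 | 0.9531 | 0.9676 |

□

The one-dimensional method of Donoho and Liu uses multiples of the bump $(h^2-s^2)_+$. The next proof removes from this bump its projection on a wider plateau, and gives the plateau an independent, diffuse coefficient. The risks of the two orthogonal components then add, as for the hyperrectangles of Donoho, Liu, and MacGibbon (1990).

THEOREM 3.2. $R_*>0.907$.

*Proof.* Now take $h=1.3$ and $H=3.2$. Let $e_2$ equal $1$ on $[0,h]$, $(H^2-s^2)/(H^2-h^2)$ on $[h,H]$, and $0$ beyond $H$. Put

$$I=\|e_2\|^2=h+\frac{(H-h)(8H^2+9Hh+3h^2)}{15(H+h)^2},\qquad\lambda=\frac{2h^3}{3I},\qquad e_1=(h^2-s^2)_+-\lambda e_2 .$$

Then $\langle e_1,e_2\rangle=0$. Write

$$\alpha=e_1(0)=h^2-\lambda,\qquad\gamma=\|e_1\|^2=\tfrac8{15}h^5-\lambda^2I,\qquad\Theta=H^2-\alpha .$$

Numerically $I=2.07832\ldots$ and $\lambda=0.70473\ldots$, so that $\alpha>0.985$, $\gamma<0.9481$ and $\Theta>9.25$.

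For every $s$,

$$|e_1(s)-\alpha|+\Theta|e_2(s)-1|=\min(s^2,H^2).$$

This is immediate on $[0,h]$. For $s\ge h$ the left side is $\alpha+\lambda e_2+\Theta(1-e_2)=H^2-(H^2-h^2)e_2$. Therefore $u=\xi e_1+Ze_2$ belongs to $\mathcal U$ whenever $|\xi|\le1$ and $|Z|\le\Theta$.

Let $\xi=\pm1$ with equal probabilities. Independently, let $Z$ have density $\Theta^{-1}\cos^2(\pi z/2\Theta)$ on $[-\Theta,\Theta]$. The statistic $(Y(e_1),Y(e_2))$ is sufficient, and the pairs $(\xi,Y(e_1))$ and $(Z,Y(e_2))$ are independent. Since $u(0)=\alpha\xi+Z$,

$$R_*\ge\alpha^2E\operatorname{var}(\xi\mid Y(e_1))+E\operatorname{var}(Z\mid Y(e_2)).$$

The van Trees inequality (Gill and Levit 1995) bounds the last term below by the reciprocal of the sum of the Fisher informations of the observation and the prior. These are $I$ and $\pi^2/\Theta^2$.

For the first term, the posterior mean of $\xi$ is $\tanh Y(e_1)$, and $Y(e_1)$ has density $e^{-\gamma/2}\cosh y$ relative to $N(0,\gamma)$. Hence

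$$E\operatorname{var}(\xi\mid Y(e_1))=e^{-\gamma/2}E\operatorname{sech}U,\qquad U\sim N(0,\gamma).$$

With $v=\exp(-5U^2/16\gamma)$, the Cauchy–Schwarz inequality gives

$$E\operatorname{sech}U\ge\frac{(Ev)^2}{E(v^2\cosh U)}=\frac{8/13}{(2/3)e^{2\gamma/9}} .$$

It follows that

$$R_*\ge\tfrac{12}{13}\alpha^2e^{-13\gamma/18}+(I+\pi^2/\Theta^2)^{-1}>0.4515+0.4557>0.907 .\qquad\square$$

The four preceding theorems combine to give the main result.

THEOREM 3.3. The constant $\kappa$ satisfies $0.90<\kappa<0.97$. Let $\mathcal F$ be defined by A–C, and let $f_0$ be interior with mean $\mu_0$.

(i) For either scheme, the estimator (3.1) satisfies

$$\limsup_n\ \sup_{\mathcal F}\ \operatorname{MSE}f_n^{\delta_1}(x)/\mathcal E_n(f)<0.969 .$$

(ii) For either scheme and every $\eta>0$, with the infimum taken over all estimators,

$$\lim_n\ \inf_{T_n}\ \sup_{f\in\mathcal F\cap N_\eta}E_f(T_n-f(x))^2/\mathcal E_n(f)=\kappa .$$

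One sequence of estimators, not depending on $f_0$ or $\eta$, attains $\kappa$ over the whole of $\mathcal F$.

(iii) Let $j=0$. Let $r_n^{LB}(\eta)$ and $r_n^{U}(\eta)$ be the minimax mean square errors over $\mathcal F\cap N_\eta$ for length biased and unweighted samples of size $n$. Then

$$\lim_{\eta\to0}\ \limsup_n\ \big|r_n^{LB}(\eta)/r_n^{U}(\eta)-(\mu_0/x)^{4/5}\big|=0 .$$

*Proof.* Theorems 3.1 and 3.2 give $0.907/1.0025<\kappa\le R(\delta_1)/R_0<0.9706/1.0024<0.969$. This proves the bounds on $\kappa$, and Theorem 2.1 gives (i).

Choose rules $\delta^{(k)}$ with $R(\delta^{(k)})/R_0<\kappa+1/k$. By Theorem 2.1 there are increasing integers $n_k$ such that the normalized maximum risk of the $k$th estimator is below $\kappa+2/k$ for all $n\ge n_k$. Use that estimator for $n_k\le n<n_{k+1}$. Together with Theorem 2.2, this proves (ii).

For $\eta<1$, the ratio $\sigma^2(f)/\sigma^2(f_0)$ lies between $(1-\eta)^2$ and $(1+\eta)^2$ on $N_\eta$. The two values of $\sigma^2(f_0)$ have ratio $\mu_0/x$. Part (iii) now follows from (ii) and (2.1). □

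COROLLARY 3.1. Suppose that $f(x)>0$, that $g''(x)$ exists and is nonzero, and that $F(t)=O(t^a)$ as $t\to0$ for some $a>2/3$. Take $j=1$, $L$ slightly larger than $\mu|g''(x)|/x$, and $M$ large. For all large $n$, the length biased estimator (3.1) has mean square error less than $0.97$ times (1.1), for every even density $K$.

*Proof.* Apply Remark 2.1 and part (i), and recall that (2.1) with $L=\mu|g''(x)|/x$ is the smallest value of (1.1). □

Like the optimal window of RKB, this choice of $L$ uses the curvature at $x$. The lower bound in (ii) concerns the Taylor class A, and is not asserted for the smaller class in which $|p''|\le L$ throughout a neighborhood.

Theorem 3.3 also explains criterion (1.2). Use $j=1$, $L=\mu|g''(x)|/x$ for the length biased sample, and $j=0$, $L=|f''(x)|$ for the unweighted one. The ratio of the two values of $\kappa\mathcal E_n$ is then the left side of (1.2) raised to the power $2/5$. The derivatives appear because two different classes are being compared. Over the common class in (iii), length biased sampling is better when $x>\mu_0$ and worse when $x<\mu_0$.

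## 4. COMPARISON OF THE SAMPLES

The ratio $\mu/x$ has a meaning that does not depend on squared error or on smoothness. Cox (1969) compared the two schemes through the variances of particular estimators, and Bayarri and DeGroot (1987) compared weighted and unweighted experiments in parametric models. The comparison below is nonparametric and uses deficiency in the sense of Le Cam (1986).

The *record on $S$* of an unweighted sample keeps the observations lying in $S$ and replaces each of the others by a blank. Let $\Delta_{m,n}(\eta)$ be the infimum, over randomized transformations of $m$ length biased observations, of the supremum over $f\in N_\eta$ of the total variation distance between the output and the record on $S$ of $n$ unweighted observations. Conditions A–C are replaced by the following.

*Assumption*

D: $S$ is an interval with left endpoint $c>0$. The density $f_0$ has finite mean $\mu_0$, $\int t^{-1}f_0<\infty$, $0<\int_Sf_0<1$, and $\int_c^{c+s}f_0>0$ for every $s>0$.

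Define

$$\Lambda=\sup_\varphi\ \mu_0\int t^{-1}\varphi^2f_0\Big/\int\varphi^2f_0,\tag{4.1}$$

where $\varphi$ ranges over bounded functions that are constant off $S$ and satisfy $\int\varphi f_0=0<\int\varphi^2f_0$. With $P_0=\int_{S^c}f_0$ and $z=(\mu_0/P_0)\int_{S^c}t^{-1}f_0$, one has

$$\Lambda=\inf\Big\{\lambda>\mu_0/c:\ (z-\lambda)\int_S\frac{f_0(t)\,dt}{\lambda-\mu_0/t}\le P_0\Big\}.\tag{4.2}$$

Indeed, functions supported just to the right of $c$ show that $\Lambda\ge\mu_0/c$. Let $\lambda>\mu_0/c$, and let $\varphi_0$ denote the value of $\varphi$ off $S$. Then $\Lambda\le\lambda$ means that

$$P_0(z-\lambda)\varphi_0^2\le\int_S(\lambda-\mu_0/t)\varphi^2f_0\quad\text{whenever}\quad\int_S\varphi f_0=-P_0\varphi_0 .$$

By the Cauchy–Schwarz inequality, the minimum of the right side is $P_0^2\varphi_0^2/\int_S(\lambda-\mu_0/t)^{-1}f_0$. This gives (4.2).

THEOREM 4.1. Assume D, and let $m/n\to r\in(0,\infty)$.

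(i) If $r>\Lambda$, then $\Delta_{m,n}(\eta)\to0$ for all sufficiently small $\eta$.

(ii) If $r<\Lambda$, then $\liminf\Delta_{m,n}(\eta)>0$ for every $\eta>0$.

*Proof.* (i) Positions within small cells are produced by rejection sampling, and cell counts by rounding a normal vector, as in Carter (2002).

Choose $d>0$ with $\Lambda+\mu_0d<r$. Divide $S$ into intervals $S_1,\dots,S_k$ with left endpoints $c_i$, such that $1/c_i-1/t\le d$ on $S_i$. Cells that are null for $f_0$ are ignored. Put $v=c_i$ on $S_i$ and $v(t)=t$ off $S$. Retain each observation $X$ with probability $v(X)/X$, so that retained observations have subdensity $vf/\mu$.

Estimate $P_i=\int_{S_i}f$, $1\le i\le k$, by

$$\hat P_i=\sum1_{S_i}(X)v(X)^{-1}\Big/\sum v(X)^{-1},$$

with both sums over retained observations. For $y\in\mathbb R^k$ put $\varphi_y=\sum y_i(1_{S_i}-P_i)$, and define matrices $\Gamma$ and $\Omega$ by

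$$y'\Gamma y=\mu\int\varphi_y^2f/v,\qquad y'\Omega y=\int\varphi_y^2f .$$

Thus $\Omega$ is the nonsingular multinomial covariance matrix. At $f_0$, (4.1) gives $\Gamma\le(\Lambda+\mu_0d)\Omega$. For small $\eta<1$, therefore, $\Omega-\Gamma/r$ is uniformly positive definite on $N_\eta$, and $rc/\mu$ is uniformly greater than $1$.

Take any sequence of densities in $N_\eta$, and pass to a subsequence along which $P$, $\Gamma$ and $\Omega$ converge. Since $f\le2f_0$, the variables $v(X)^{-2}$ are uniformly integrable. Lindeberg's theorem gives $\sqrt n(\hat P-P)\to N(0,\Gamma/r)$ in law, and sample moments give consistent estimates $\hat\Gamma$ and $\hat\Omega$. These statistics use only the cell labels, the retention indicators and the observations off $S$.

Add to $\hat P$ a conditionally normal vector with mean zero and covariance $(\hat\Omega-\hat\Gamma/r)/n$, adding nothing if this matrix is not positive definite. Call the result $\tilde P$. Outside an event of vanishing probability, the conditional density of $\sqrt n(\tilde P-P)$ at any point is a bounded continuous function of $\sqrt n(\hat P-P)$ and the estimated matrix. By Scheffé's theorem, $\sqrt n(\tilde P-P)\to N(0,\Omega)$ in total variation.

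Round $n\tilde P$ to integers $n_1,\dots,n_k$. By the local limit theorem for the multinomial distribution, their law is within $o(1)$ in total variation of the law of the unweighted cell counts.

Given everything used so far, the retained observations in $S_i$ are independent with density $f/P_i$ on $S_i$. Their number is $n(rc_iP_i/\mu+o_P(1))$, which exceeds $n_i=n(P_i+o_P(1))$ with probability tending to one. Take the first $n_i$ from each cell, add $n-\sum n_i$ blanks, and permute at random. If this is impossible, return $n$ blanks. The output is within $o(1)$ of the required law. As the sequence of densities was arbitrary, (i) follows.

(ii) Choose $\varphi$ in (4.1) with $V:=\mu_0\int t^{-1}\varphi^2f_0>r\int\varphi^2f_0$, and let $g_0=tf_0/\mu_0$. For $\chi=\mu_0\varphi/t$, both $\int\chi\varphi f_0$ and $\int\chi^2g_0$ equal $V$. Hence

$$d_1^2:=\Big(\int\chi\varphi f_0\Big)^2\Big/\int\varphi^2f_0\ >\ r\operatorname{var}_{g_0}\chi=:d_2^2 .$$

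By dominated convergence, the inequality persists when $\chi$ is truncated at a high level. Make this truncation, and let $f_n$ be the density proportional to $f_0(1+\chi/\sqrt n)$. It lies in $N_\eta$ for large $n$.

The sum of $\varphi$ over the unweighted sample is a function of the record on $S$. By the central limit theorem, the total variation distance between the records under $f_0$ and $f_n$ has lower limit at least $2\Phi(d_1/2)-1$, where $\Phi$ is the standard normal distribution function.

The log likelihood ratio of the two length biased samples tends in law to $N(-d_2^2/2,d_2^2)$ under $f_0$. Their distance therefore tends to $2\Phi(d_2/2)-1$. Randomization cannot increase total variation, so the triangle inequality gives

$$\liminf\Delta_{m,n}(\eta)\ge\Phi(d_1/2)-\Phi(d_2/2)>0 .\qquad\square$$

COROLLARY 4.1. Suppose that $f_0$ is positive near $x$, has finite mean $\mu_0$, and satisfies $\int t^{-1}f_0<\infty$. Then $\Lambda\to\mu_0/x$ as $S$ shrinks to $x$. In particular, if $x>\mu_0$, there are an interval $S$ about $x$ and an $\eta>0$ for which $\Delta_{n,n}(\eta)\to0$.

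*Proof.* Fix $\lambda>\mu_0/x$. As $S$ shrinks, the integral in (4.2) tends to zero, $z$ stays bounded, and $P_0\to1$. Thus eventually $\mu_0/c\le\Lambda\le\lambda$. The last assertion follows from Theorem 4.1(i). □

When $x>\mu_0$, every procedure based on the unweighted observations in this interval thus has a length biased counterpart with the same sample size and, up to $o(1)$ in total variation on $N_\eta$, the same distribution.

## APPENDIX: PROOF OF REMARK 2.1 AND LEMMA A

*Proof of Remark 2.1.* Only length biased sampling needs attention. Let $\tau=n^{3/5}$ and $Z=\min(X_1^{-1},\tau)$. Condition C gives

$$0\le\mu^{-1}-EZ=\mu^{-1}\int(1-\tau t)_+f\le M\tau^{-a}/\mu,$$

$$EZ^2\le\mu^{-1}\int\min(t^{-1},\tau)f=\mu^{-1}\int_0^\tau F(1/y)\,dy\le\frac{M\tau^{1-a}}{\mu(1-a)} .$$

The average $\bar Z$ in (2.2) therefore satisfies, uniformly on $\mathcal F$,

$$E(\bar Z-\mu^{-1})^2=O\big(n^{-6a/5}+n^{-(2+3a)/5}\big)=o(n^{-4/5}).$$

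Since $\mu\le M$, one has $|\hat\nu-\mu|\le M^2|\bar Z-\mu^{-1}|$, which proves the first assertion.

If $|p''(x)|<L'<L$, Taylor's theorem gives A with $L'$ on a small enough neighborhood, and B and C hold for large $M$. Finally, $F(t)\le t\int s^{-1}f(s)\,ds=t\mu E_gX^{-2}$, and $F(t)=O(t)$ also holds when $f$ is bounded near zero. □

LEMMA A. The supremum of $\rho(\Pi)$ over simple priors equals $R_*$.

*Proof.* Clearly $\rho(\Pi)\le R(\delta)$ for every $\Pi$ and $\delta$.

For the converse, divide $[0,T]$ into $N$ equal cells. Let $\chi_i$ be the indicator of the $i$th cell divided by its length. Put $k_0=1_{[0,T]}/T$ and $k_i=\chi_i-k_0$. For $u\in\mathcal U$, the vector with coordinates $y_i=\langle\chi_i,u\rangle-u(0)$ lies in the box $|y_i|\le\beta_i:=\langle\chi_i,s^2\rangle$. Let $\bar y$ be the average of its coordinates.

The normal vector $D=(Y(k_1),\dots,Y(k_N))$ has means $y_i-\bar y$ and a fixed covariance. Also $Y(k_0)=u(0)+\bar y+W(k_0)$, where $W(k_0)$ has variance $1/T$ and is independent of $D$.

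Consider estimation of $-\bar y$ from $D$ under squared error. The parameter set is compact, and both the target and the law of $D$ are continuous in the parameter. By the minimax theorem of Wald (1950), there is a least favorable prior $\Pi_0$, and its posterior mean $\psi(D)$ is minimax. Let $V$ be its maximum risk, which is also its Bayes risk. The function $\psi$ is bounded and continuous on the hyperplane carrying $D$, and extends to $\mathbb R^N$ by projection. The rule $Y(k_0)+\psi(D)$ shows that

$$R_*\le V+1/T .$$

Now draw $y$ from $\Pi_0$. Let the drift $\bar u$ equal $y_i-\bar y$ on the $i$th cell and $0$ beyond $T$. It lies in the span of $k_1,\dots,k_N$, so $D$ is sufficient, and the Bayes risk for the target $-\bar y$ is $V$.

Replace $\bar u$ by the function $u$ equal to $y_is^2/\beta_i-\bar y$ on the $i$th cell and $0$ beyond $T$. Then $u(0)=-\bar y$, and $u\in\mathcal U$ because $|\bar y|\le T^2$. Moreover $\|u-\bar u\|\le2T^{5/2}/N$, which also bounds the total variation distance between the two laws of the data. Estimates may be confined to $[-T^2,T^2]$, so the Bayes risk changes by $O(1/N)$ for fixed $T$.

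By the same argument, rounding $y$ to a fine finite grid in the box changes the Bayes risk by arbitrarily little, and it produces a simple prior. Letting $N\to\infty$ gives $\sup\rho(\Pi)\ge R_*-1/T$. Now let $T\to\infty$. □
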